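# Convex Hull Representations of Nested and Interacting *at_least* Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *at_least* predicate is nested when its arguments may themselves be predicates. We find all facets of the closed convex hull of the feasible set in two cases, working in the original integer variables with arbitrary individual domains, bounded or not. The first case is one predicate of any depth, in which each variable occurs once and each level may impose any condition on the number of true arguments. The second is a system of nested *at_least* predicates on conditions $x_i=k$, in which each variable occurs at most once per predicate and the incidence graph of variables and predicates is a forest. Without the forest condition, feasibility is NP-complete even for two predicates of depth two.

**Keywords:** Constraint Satisfaction, *at_least* Predicate, Nesting, Integer Programming, Facets, Convex Hull.

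## 1. Introduction

In [13], Yan and Williams studied the predicate

$$at\_least_m\{x_1,\dots,x_n\}=k, \tag{1}$$

which requires $m$ or more of the variables to equal $k$. For non-negative integer variables without upper bounds, their main theorem represents the convex hull by

$$\sum_{i\in C}x_i\ge (m-n+|C|)\,k,\qquad C\subseteq\{1,\dots,n\},\ |C|>n-m. \tag{2}$$

For $1\le m<n$ and $k>0$ this is exact once $x\ge0$ is added and the hull is closed. They left unequal bounds aside, and proposed extending the analysis to the nested predicates of McKinnon and Williams [8].

In this work each $x_i$ has its own domain $D_i\subseteq\mathbb Z$, with $|D_i|\ge2$. Its bounds $l_i=\inf D_i$ and $u_i=\sup D_i$ may be infinite. We write $S$ for the feasible set and $Q$ for the closure of $conv(S)$. We give explicit inequalities for $Q$, and determine which are facets, for

* a nested predicate in which each variable occurs once, with arbitrary counting conditions such as "at least", "at most", "exactly" or parity (Theorems 1 and 2);
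* a system of nested *at_least* predicates sharing variables in an acyclic pattern, where different predicates may ask a shared variable for different values (Theorem 3).

Both contain (2) as the case of one predicate of depth one.

Yan and Hooker [12] and Balas [1] described the hull of a cardinality rule, an implication between two *at_least* conditions on 0-1 variables. The closest earlier work is that of Balas, Bockmayr, Pisaruk and Wolsey [2]. They characterize unions of polytopes in different spaces through dominants, with explicit facets when the polytopes are monotone. For a single monotone predicate in 0-1 variables, Theorem 1 is close to an iterated use of their approach. Grötschel [6] gave a nonredundant description for one arbitrary counting condition on 0-1 variables, and Mourtos [9] studied one and two unnested cardinality constraints with a common domain. Fiorini, Huynh and Weltge [3] obtain relaxations, with additional variables, from arbitrary Boolean formulas.

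To our knowledge, the explicit facet lists for non-monotone nesting of any depth, and for nested predicates sharing general integer variables, are new. We borrow the use of blocking polyhedra from Fulkerson [4], and the splitting of an objective over a tree from dynamic programming (see [11]). The latter readily gives formulations with additional variables. Our concern is their projection.

Section 2 presents three examples. Section 3 treats a single nested predicate, and Section 4 treats shared variables. Section 5 concludes.

## 2. Illustrative Examples

First take $at\_least_2\{x_1,x_2,x_3\}=2$. With non-negative unbounded variables, $(0,2,3)$ satisfies (2). It is not in $conv(S)$, because $x_1=0$ forces $x_2=x_3=2$. This is why we take the closure. With $0\le x_i\le5$, the hull is the octahedron

$$\sum_{i=1}^3\min\Big\{\frac{x_i}{2},\frac{5-x_i}{3}\Big\}\ge2 .$$

Next, let $x\in\mathbb Z_+^5$ and require at least two of the conditions

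$$x_1=2,\qquad x_2=2,\qquad at\_least_2\{x_3,x_4,x_5\}=2.$$

Let $w$ stand for any of $x_3+x_4$, $x_3+x_5$, $x_4+x_5$ and $(x_3+x_4+x_5)/2$. The facets are $x\ge0$ and the thirteen inequalities

$$x_1+x_2\ge2,\qquad x_1+w\ge2,\qquad x_2+w\ge2,\qquad x_1+x_2+w\ge4 .$$

Thus inequalities of the inner predicate are substituted into those of the outer one.

Finally, let $x\in\mathbb Z_+^3$ and impose both $at\_least_1\{x_1,x_2\}=1$ and $at\_least_1\{x_2,x_3\}=2$. The separate hulls give $x\ge0$, $x_1+x_2\ge1$ and $x_2+x_3\ge2$. There are two more facets,

$$x_1+x_2+x_3\ge3,\qquad 2x_1+x_3\ge2,$$

which arise because $x_2$ cannot serve both predicates. Intersecting the individual hulls is therefore not enough, even when only one variable is shared.

## 3. Convex Hull Representation of a Single Nested Predicate

A *nested predicate* is a rooted tree with leaves $1,\dots,n$, in which each node $v$ has a truth value $z_v\in\{0,1\}$.

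* For a leaf $i$, the domain $D_i$ is partitioned into nonempty sets $K_i^0,K_i^1$, and $z_i=b$ when $x_i\in K_i^b$.
* Any other node $v$ is a *gate*. It has $s\ge2$ children, and $\{0,\dots,s\}$ is partitioned into nonempty sets $M_v^0,M_v^1$. We have $z_v=b$ when the number of true children lies in $M_v^b$.

An *at_least* gate has $M_v^1=\{m,\dots,s\}$. The equivalence of a predicate with a 0-1 variable, as used in [8], is a gate with $s=2$ and $M_v^1=\{0,2\}$.

Let $S_v^b$ be the nonempty set of assignments to the variables below $v$ for which $z_v=b$. Then $S=S_r^1$, where $r$ is the root. If $M_r^1$ is $\{0\}$ or $\{s\}$, then $S$ is a Cartesian product, whose factors can be treated separately. For a single leaf, $Q$ is an interval. We therefore assume that **$r$ is a gate and $M_r^1\ne\{0\},\{s\}$**. Each child of $r$ then takes both truth values on $S$, so each variable takes every value of its domain.

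A point of $S$ is *tight* for a valid inequality if it satisfies it with equality.

**Lemma 1** Let $S$ be a finite union of Cartesian products of subsets of the domains, on which each variable takes every value of its domain. Then $Q$ is a polyhedron. Consider a valid inequality with a tight point. An equation holds on its face if and only if it holds at all tight points and has coefficient zero at each infinite-domain variable absent from the inequality.

**Proof:** The hull of each product is a product of closed intervals. The closed convex hull of finitely many nonempty polyhedra is a polyhedron, equal to the convex hull of their union plus the sum of their recession cones [10, Theorem 19.6]. Hence $Q=conv(S)+R$, where $R$ is generated by the signed unit vectors along which the domains are unbounded. The face is the hull of the tight points plus the cone of those generators whose variables are absent from the inequality. □

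Fix a gate $v$ and a value $b$. A *block* for $b$ is a pair $(C^0,C^1)$ of disjoint sets of children such that the interval $[\,|C^1|,\ s-|C^0|\,]$ contains no element of $M_v^{1-b}$. In other words, giving the children in $C^t$ the value $t$, for $t=0,1$, forces $z_v=b$. Put $C=C^0\cup C^1$.

Let $m^+$ and $m^-$ be the nearest elements of $M_v^{1-b}$ above and below this interval. Where they exist, define the *margins*

$$e^0=m^+-s+|C^0|,\qquad e^1=|C^1|-m^-.$$

Then $1\le e^t\le|C^t|$. Call $w\in C^t$ *flipped* if $z_w\ne t$. Counting true children gives two facts.

* **(B1)** If $z_v\ne b$, then for some $t$ the margin $e^t$ exists and at least $e^t$ members of $C^t$ are flipped.
* **(B2)** Suppose the flipped children are exactly $e^t$ members of $C^t$. Then $z_v\ne b$ if and only if every child outside $C$ has value $1-t$.

The block is *proper* if, for each nonempty $C^t$, the margin exists and either $e^t<|C^t|$ or $|C^t|=1$. A child in $C^t$ then has *weight* $1/e^t$, and children outside $C$ have weight 0.

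**Lemma 2** Give the children $w$ of a gate $v$ values $b_w$, and let $b$ be the resulting value of $v$. Every vertex of

$$B=\Big\{\alpha\ge0:\ \sum_w\alpha_w|z_w-b_w|\ge1\ \text{ whenever } z_v\ne b\Big\}$$

is the weight vector of a proper block for $b$ with $C^t\subseteq\{w:b_w=t\}$.

**Proof:** Let $\alpha$ be a vertex, and put $C^t=\{w:\alpha_w>0,\ b_w=t\}$. If no member of $C$ is flipped, the sum is zero and so $z_v=b$. Thus we have a block. Let $\alpha'$ equal $1/e^t$ on $C^t$ when $e^t$ exists, and 0 elsewhere.

Suppose the constraint of $z$ is tight at $\alpha$. By (B1), its flipped set contains an $e^t$-subset $F$ of some $C^t$. By (B2), $\sum_{w\in F}\alpha_w\ge1$. As $\alpha$ is positive on $C$, the flipped set is exactly $F$.

Hence $\alpha'$ satisfies with equality all constraints tight at $\alpha$, including the non-negativity constraints, and so $\alpha=\alpha'$. In particular, $e^t$ exists whenever $C^t\ne\emptyset$. If $e^t=|C^t|\ge2$, each such $F$ contains all or none of $C^t$. Moving weight between two members of $C^t$ would then preserve every tight constraint, which is impossible at a vertex. □

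A *certificate* at a node $v$ is a subtree $T$ with top node $v$ and labels $b_w\in\{0,1\}$ on its nodes. For each gate of $T$, the children in $T$ labelled 0 and 1 must form a proper block for the label of that gate. For a leaf $i\in T$, let $a_i^T$ be the product of the weights on the path from $v$ to $i$, an empty product being 1. Put $a_i^T=0$ for the other leaves.

**Lemma 3** (a) If $T$ is a certificate at $v$ and $z_v\ne b_v$, then $\sum_{i\in T}a_i^T|z_i-b_i|\ge1$.

(b) Give the leaves below $v$ values $b_i$, and label each gate by its resulting value. Suppose $\alpha\ge0$ and $\sum_i\alpha_i|z_i-b_i|\ge\gamma\ge0$ whenever $z_v\ne b_v$. Then there are $\lambda_T\ge0$, indexed by the certificates at $v$ with these labels, such that

$$\alpha\ge\sum_T\lambda_Ta^T,\qquad \sum_T\lambda_T=\gamma .$$

**Proof:** Part (a) follows from (B1) by induction.

For (b), let $\gamma_w$ be the minimum of $\sum_{i\text{ below }w}\alpha_i|z_i-b_i|$ subject to $z_w\ne b_w$. It suffices to treat $\gamma=\gamma_v>0$. The claim is clear for a leaf. For a gate, the children have disjoint sets of leaves, so

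$$\gamma_v=\min\Big\{\sum_{w\text{ child of }v}\gamma_w|z_w-b_w|:\ z_v\ne b_v\Big\}.$$

Thus $(\gamma_w/\gamma_v)_w\in B$. By Lemma 2, this vector dominates a convex combination $\sum_C\theta_C\,\omega^C$ of weight vectors of proper blocks. Every child $w$ used here has $\gamma_w>0$. By induction, $\alpha$ dominates $\gamma_w\bar a^w$ below $w$, where $\bar a^w$ is a convex combination of certificate vectors at $w$. Therefore

$$\alpha\ge\gamma_v\sum_C\theta_C\sum_{w\in C}\omega_w^C\,\bar a^w .$$

Choosing the certificates at the members of $C$ independently shows that each inner sum is a convex combination of certificate vectors at $v$. □

Now take a certificate $T$ at the root with $b_r=0$. For each leaf $i\in T$, choose a finite bound $\beta_i\in\{l_i,u_i\}$ lying in $K_i^{b_i}$, and let $\delta_i$ be its distance from $K_i^{1-b_i}$. We use $|x_i-\beta_i|$ as shorthand for the affine function $x_i-l_i$ or $u_i-x_i$. Each possible choice gives the inequality

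$$\sum_{i\in T}\frac{a_i^T}{\delta_i}\,|x_i-\beta_i|\ \ge\ 1. \tag{3}$$

**Theorem 1** For a nested predicate as above, $Q$ is described by the finite bounds and the inequalities (3).

**Proof:** On $D_i$ we have $|x_i-\beta_i|\ge\delta_i|z_i-b_i|$, so (3) is valid by Lemma 3(a).

Each variable takes every value of its domain on $S$. Hence any valid inequality can be written as $\sum_i\mu_i|x_i-\beta_i|\ge\gamma$, summed over some of the variables, with $\mu_i>0$ and finite bounds $\beta_i$. If $\gamma\le0$, it follows from the bounds.

Let $\gamma>0$. For the variables present, let $b_i$ be the value of leaf $i$ at $\beta_i$, and put $\alpha_i=\mu_i\delta_i$. For the others put $b_i=\alpha_i=0$. Every 0-1 vector $z$ on the leaves is realized by an $x$ whose left-hand side is $\sum_i\alpha_i|z_i-b_i|$. This sum is therefore at least $\gamma$ whenever $z_r=1$, and in particular $b_r=0$. By Lemma 3(b), the inequality is implied by the bounds and a non-negative combination of inequalities (3). □

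We now identify the facets. A leaf is *binary* if $|D_i|=2$. A set of assignments is *thick* if no nonzero linear function of its finite-domain variables is constant on it. A leaf set $K_i^b$ is thick exactly when $|K_i^b|\ge2$ or $D_i$ is infinite. The next lemma decides thickness for gates recursively.

**Lemma 4** (a) Unless $w$ is a binary leaf, a linear function that is constant on each of $S_w^0$ and $S_w^1$ is zero.

(b) Let $v$ be a gate and $M=M_v^b$. If $M=\{s\}$, then $S_v^b$ is thick if and only if $S_w^1$ is thick for every child $w$. If $M=\{0\}$, the same holds with $S_w^0$. For any other $M$, the set $S_v^b$ is full-dimensional except in the following cases, where it is not thick:

* **(E1)** $|M|=1$ and all children are binary leaves;
* **(E2)** $M=\{0,s\}$ and at least two children are binary leaves.

**Proof:** (a) The function takes at most two values on the product of the domains. If it is nonzero, it involves just one variable, whose domain has two elements. This variable then determines $z_w$. But a gate depends on every leaf below it, so $w$ is that leaf.

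(b) In the first two cases $S_v^b$ is a product. Otherwise it is a union of products, in which both $S_w^0$ and $S_w^1$ occur as factors for every child $w$. By (a), a valid equation has the form $\sum_w\xi_wz_w=\text{const}$, with $\xi_w=0$ unless $w$ is a binary leaf.

If $M$ has an element strictly between 0 and $s$, exchanging children shows that all $\xi_w$ are equal. A nontrivial equation then exists exactly in case (E1). If $M=\{0,s\}$, the only condition is $\sum_w\xi_w=0$, which gives (E2). □

Fix an inequality (3). For $v\in T$, let $h_v$ be the left-hand side of (3) formed from the part of $T$ below $v$, regarded as a certificate at $v$. Let $X_v^0$ be the set of assignments below $v$ with $h_v=0$, and put

$$X_v^1=\{x\in S_v^{1-b_v}:h_v=1\}.$$

By Lemma 3(a), $h_v\ge|z_v-b_v|$, so $X_v^0\subseteq S_v^{b_v}$. The tight points of (3) form $X_r^1$.

**Lemma 5** For a gate $v\in T$ with block $(C^0,C^1)$, the set $X_v^1$ is the union of the products

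$$\prod_{w\in F}X_w^1\ \times\prod_{w\in C\setminus F}X_w^0\ \times\prod_{w\notin C}S_w^{1-t}, \tag{4}$$

over all $t$ with $C^t\ne\emptyset$ and all $F\subseteq C^t$ with $|F|=e^t$. For every $v\in T$, the set $X_v^1$ is nonempty, and any linear combination of the functions $|x_i-\beta_i|$ in $h_v$ that is constant on $X_v^1$ is a multiple of $h_v$.

**Proof:** We have $h_v=\sum_t\sum_{w\in C^t}h_w/e^t$. By (B1), a point of $X_v^1$ has exactly $e^t$ flipped children, all in one $C^t$, and has $h_w=|z_w-b_w|$ for all $w\in C$. Now (B2) gives (4), and also the converse inclusion.

The remaining claims are clear for a leaf. For a gate, nonemptiness follows from (4) by induction. Suppose a combination equals $\xi$ on $X_v^1$. Each $w\in C$ belongs to some $F$. So the part of the combination below $w$ is constant on $X_w^1$, and equals $\xi_wh_w$ by induction. Then (4) gives $\sum_{w\in F}\xi_w=\xi$ for all $F$. Since the block is proper, $\xi_w=\xi/e^t$ on $C^t$. The combination is thus $\xi h_v$. □

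The two exceptions of Lemma 4 are easily handled at the root. In case (E1), $Q$ is an affine copy of a hypersimplex. In case (E2), the binary children have equal truth values, so all but one can be eliminated by linear equations. If only one child remains, $Q$ is a segment.

**Theorem 2** Suppose $M_r^1$ falls under neither (E1) nor (E2), so that $Q$ is full-dimensional. Let $(C^0,C^1)$ be the block of $T$ at the root. Then (3) defines a facet if and only if one of the following holds.

1. Both $C^0$ and $C^1$ are nonempty, and no child of $r$ outside $T$ is a binary leaf.
2. Only $C^t$ is nonempty, and $S_w^{1-t}$ is thick for every child $w$ of $r$ outside $T$.

Different choices of $(T,\beta)$ give different facets. A finite bound $\beta$ of $x_i$ defines a facet if and only if $\{x\in S:x_i=\beta\}$ is thick in the other variables.

**Proof:** Consider an equation valid on the face of (3). A block with $|C|=1$ would force $M_r^1=\{0\}$ or $\{s\}$, so $|C|\ge2$. As the block is proper, each $w\in C$ lies outside some $F$. Hence $X_w^0$ is a factor in some product (4). The variables below $w$ that are not in $T$ are unrestricted in this factor, so their coefficients vanish.

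For $w\notin C$, the part of the equation below $w$ is constant on $S_w^{1-t}$ whenever $C^t\ne\emptyset$. It vanishes in case 1 by Lemma 4(a), and in case 2 by Lemma 1 and thickness. By Lemma 5 the equation is a multiple of $h_r=1$, so the face is a facet.

Conversely, suppose both sets are nonempty and a binary leaf $i\notin T$ is a child of $r$. By (4) and Lemma 1, the face satisfies the second equation $z_i=\sum_{w\in C^0}h_w/e^0$, in which $z_i$ is affine in $x_i$. If only $C^t$ is nonempty and some $S_w^{1-t}$ with $w\notin C$ is not thick, that set likewise supplies a second equation.

The support and signs of (3) determine the leaves of $T$ and the $\beta_i$, and these determine $T$ and its labels. The statement on bounds follows from Lemma 1. □

Lemma 4 also decides the condition on bounds, after the fixed leaf is substituted and constant or one-child gates are removed.

For predicate (1) with $1\le m<n$ and $l_i<k<u_i$, $k\in D_i$, inequality (3) becomes

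$$\sum_{i\in A}\frac{x_i-l_i}{k-l_i}+\sum_{i\in A'}\frac{u_i-x_i}{u_i-k}\ \ge\ m-n+|A|+|A'| .$$

Here $A$ and $A'$ are disjoint, the bounds used are finite, and the right-hand side is positive. It is a facet exactly when every omitted variable has an infinite domain. Taking $l_i=0$ and $u_i=\infty$ recovers (2).

When all gates are *at_least* gates, every label is 0. A proper block is then a set $C$ of more than $s-m$ children, a singleton if $m=s$, with weights $1/(m-s+|C|)$. At a given point within the bounds, the least value of $h_v$ is found by sorting the least values of the children and comparing the admissible sizes of $C$. So (3) can then be separated in $O(n\log n)$ arithmetic operations, given the $\delta_i$.

## 4. Convex Hull Representation of Nested Predicates with Shared Variables

We now impose predicates $\Phi_1,\dots,\Phi_q$ simultaneously. All their gates are *at_least* gates. Each variable occurs at most once in each predicate, and leaf $i$ of $\Phi_j$ is the condition $x_i=k_{ij}$, with $k_{ij}\in D_i$. Let $H$ be the bipartite graph joining variable $i$ to predicate $j$ when $x_i$ occurs in $\Phi_j$. We assume that **$H$ is a forest**.

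A root with $m=s$ can be replaced by its children. A predicate consisting of one leaf fixes a variable, which can be substituted. Both steps keep $H$ a forest, and $S$ is a product over the components of $H$. Unless infeasibility is detected on the way, we may therefore assume that $H$ is a tree and that every root is a gate with $m<s$. It follows that

**(P)** each $\Phi_j$ is true whenever at most one of its leaves is false.

Given a subtree $L$ of $H$, the *default value* of a variable $i$ outside $L$ is $k_{ij}$, where $j$ is its neighbour on the path to $L$. By (P), default values satisfy all predicates outside $L$. Taking $L=\{i\}$ shows that each $x_i$ can be varied alone over $D_i$ within $S$. Thus $Q$ is full-dimensional and Lemma 1 applies.

The *slack functions* of $x_i$ are $x_i-l_i$ if $l_i$ is finite, $u_i-x_i$ if $u_i$ is finite, and the constant 1 if $D_i$ is infinite. Every affine function that is non-negative on $D_i$ is a non-negative combination of them.

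A *link* is a subtree $L$ of $H$, with variable set $I\neq\emptyset$ and predicate set $J$, together with the following data.

* For each $j\in J$, a certificate $T_j$ at the root of $\Phi_j$, labelled 0, whose leaves are exactly the neighbours of $j$ in $L$. We write $a_{ij}=a_i^{T_j}$.
* For each $i\in I$, a slack function $g_i$. The values $k_{ij}$ on the edges of $L$ at $i$ must be distinct, with $g_i(k_{ij})>0$. If $g_i=1$, there must be at least two such edges.

As $L$ is a tree, there are positive multipliers, unique up to a common factor, with

$$\lambda_j\,a_{ij}=\mu_i\,g_i(k_{ij})\qquad\text{for every edge } ij \text{ of } L. \tag{5}$$

The *link inequality* is

$$\sum_{i\in I}\mu_i\,g_i(x_i)\ \ge\ \sum_{j\in J}\lambda_j. \tag{6}$$

The case $J=\emptyset$ gives the bounds. The two additional facets in the last example of Section 2 come from $g_2=x_2$ and $g_2=1$.

Let $z_{ij}$ be the truth value of $x_i=k_{ij}$. For $i\in I$, at most one $z_{ij}$ with $ij\in L$ equals 1. By (5) and Lemma 3(a), every $x\in S$ therefore satisfies

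$$\sum_{i\in I}\mu_ig_i(x_i)\ \ge\sum_{ij\in L}\mu_ig_i(k_{ij})z_{ij}=\sum_{j\in J}\lambda_j\sum_{i\in T_j}a_{ij}z_{ij}\ \ge\sum_{j\in J}\lambda_j. \tag{7}$$

So (6) is valid. The next two lemmas prove completeness.

**Lemma 6** Let $cx\ge\gamma$ be valid for $S$. There are numbers $\gamma_i$, and weights $\lambda_{jT}\ge0$ on the certificates $T$ labelled 0 at the root of each $\Phi_j$, with the following properties. Put

$$G_i(t)=c_it-\gamma_i,\qquad Y_i(t)=\sum_{j:\,k_{ij}=t}\ \sum_T\lambda_{jT}\,a_i^T .$$

(a) $G_i(t)\ge Y_i(t)$ for all $i$ and all $t\in D_i$.

(b) $\sum_i\gamma_i+\sum_{j,T}\lambda_{jT}\ge\gamma$.

(c) If $\min_{D_i}G_i>0$, then (a) is an equation for at least two values of $t$.

**Proof:** Each $x_i$ can be varied alone, so $c_it$ attains a minimum on $D_i$. Root $H$ at a variable. Working upwards, we put a number $y_{ij}\ge0$ on each edge.

For a predicate $j$ with parent $i$, let $A^b$ be the least value of $\sum_{i'\ne i}y_{i'j}z_{i'j}$ over the truth values satisfying $\Phi_j$ with $z_{ij}=b$. By (P) and monotonicity, $\infty>A^0\ge A^1\ge0$. Put $\eta_j=A^0$ and $y_{ij}=A^0-A^1$. Then, summing over all neighbours of $j$,

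$$\sum_{i'}y_{i'j}z_{i'j}\ge\eta_j\quad\text{whenever }\Phi_j\text{ is true}, \tag{8}$$

and equality is attainable with either prescribed value of $z_{ij}$.

For a variable $i$, put

$$\varphi_i(t)=c_it-\sum_{j\text{ child of }i,\ k_{ij}=t}y_{ij},\qquad \gamma_i=\min_{D_i}\varphi_i .$$

If $i$ has a parent $j$, put $y_{ij}=\varphi_i(k_{ij})-\gamma_i$. Then $G_i(t)\ge\sum_{j:k_{ij}=t}y_{ij}$ on $D_i$.

Now work downwards to construct a point. At a variable $i$, take $x_i=k_{ij}$ if its parent $j$ has chosen $z_{ij}=1$, and otherwise take a minimizer of $\varphi_i$. Pass the truth values of its leaves to its child predicates. At each predicate, complete the prescribed value to a satisfying vector with equality in (8).

The resulting $x$ is in $S$ by monotonicity, and $G_i(x_i)=\sum_jy_{ij}z_{ij}$ for each $i$. Hence $\sum_i\gamma_i+\sum_j\eta_j=cx\ge\gamma$. Applying Lemma 3(b) to (8), with all labels 0, gives weights satisfying (a) and (b).

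Condition (a) amounts to $\gamma_i\le\min_{D_i}c_it$ together with its instances $t=k_{ij}$. So (a), (b) and $\lambda\ge0$ define a nonempty polyhedron, on which $\sum_i\gamma_i$ is bounded above. Choose a maximizer, and suppose (c) fails at $i$.

The positive slacks in (a) at $i$ are bounded away from zero, because $Y_i$ has finite support. If there is no equation, we can raise $\gamma_i$, a contradiction. If there is exactly one, at $t$, then $Y_i(t)>0$. Choose $j$ with $k_{ij}=t$ such that $y=\sum_T\lambda_{jT}a^T$ has $y_i>0$, and lower $y_i$ by a small $\varepsilon>0$. The new vector has value at least $\sum_T\lambda_{jT}-\varepsilon$ on all truth values satisfying $\Phi_j$.

By Lemma 3(b), we can replace the weights of $j$ by weights whose total is smaller by $\varepsilon$. This lowers $Y_i(t)$ by at least $\varepsilon$ and raises no value of any $Y_{i'}$. We can then raise $\gamma_i$ by $\varepsilon$, again a contradiction. □

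**Lemma 7** Every valid inequality is implied by link inequalities.

**Proof:** Take the data of Lemma 6, and write $G_i=\sum_g\mu_{ig}\,g$ as a non-negative combination of slack functions. Let $x$ satisfy all link inequalities. By (b), it suffices to show that

$$\Delta=\sum_iG_i(x_i)-\sum_{j,T}\lambda_{jT}\ge0 .$$

We reduce the weights $\lambda_{jT}$ and $\mu_{ig}$ step by step. We maintain (a), and the property that (a) has two equations at $i$ whenever the constant function has positive weight in $G_i$. The latter holds initially by (c).

If all $\lambda_{jT}$ vanish, the bounds give $\Delta\ge0$. Otherwise we grow a link from a pair $(j,T)$ with $\lambda_{jT}>0$. Whenever a pair $(j,T)$ is added, do the following for each of its leaves $i$ not yet present.

1. Add $i$, and choose $g_i$ with $\mu_{ig_i}>0$ and $g_i(k_{ij})>0$. This is possible since $G_i(k_{ij})\ge Y_i(k_{ij})>0$.
2. For each other value $t$ with $g_i(t)>0$ and $Y_i(t)>0$, add one pair $(j',T')$ with $k_{ij'}=t$, $i\in T'$ and $\lambda_{j'T'}>0$.

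Since $H$ is a tree, no node is reached twice. If $g_i=1$, the two equations in (a) give two values with $Y_i(t)>0$, so $i$ receives at least two edges. We have therefore built a link.

Subtract $\varepsilon$ times its multipliers from the corresponding weights, with $\varepsilon$ as large as non-negativity allows. Consider $i\in I$ and $t\in D_i$. If $t=k_{ij}$ for an edge of the link, then $G_i(t)$ and $Y_i(t)$ fall equally, by (5). Otherwise $Y_i(t)$ is unchanged, and either $g_i(t)=0$ or $Y_i(t)=0$. Thus (a) persists, and its slack is unchanged wherever $Y_i(t)>0$. Both maintained properties survive.

By (6), $\Delta$ does not increase, and at least one more weight becomes zero. After finitely many steps we reach $\Delta\ge0$, so this held at the start. □

To state the facet condition, fix a link and define sets $V_i$, moving outwards from $L$. For $i\in I$, let $V_i$ consist of the $k_{ij}$ with $ij\in L$, together with the zero of $g_i$ if $g_i$ is nonconstant. For $i\notin I$, let $j$ be its neighbour on the path to $L$. Call $i$ *pinned* if either

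* $j\in J$, and making leaf $i$ alone false falsifies a child of the root of $\Phi_j$ lying outside $T_j$; or
* $j\notin J$, the next variable $i'$ on the path has $k_{i'j}\notin V_{i'}$, and making just the leaves $i$ and $i'$ false falsifies $\Phi_j$.

Put $V_i=\{k_{ij}\}$ if $i$ is pinned, and $V_i=D_i$ otherwise.

We also need a supply of tight points. For $j\in J$, apply Lemma 5 to $\Phi_j$ as a predicate in the 0-1 variables $z_{ij}$. Let $Z_j$ be the projection of its tight points onto the leaves of $T_j$. The affine hull of $Z_j$ is the hyperplane $\sum_ia_{ij}z_{ij}=1$. By (P), $T_j$ has at least two leaves, so no coordinate is constant on $Z_j$.

For $i\in I$, let $U_i$ be the set of 0-1 vectors on the edges of $L$ at $i$ with at most one 1, and with exactly one if $g_i=1$. Its affine hull is the whole space or, if $g_i=1$, the hyperplane $\sum_jz_{ij}=1$. Again no coordinate is constant.

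Let $Z$ consist of the 0-1 vectors on the edges of $L$ whose restrictions lie in all these local sets. Since $L$ is a tree, every member of a local set extends to a member of $Z$. For $z\in Z$, define $x(z)$ as follows. For $i\in I$, take $x_i=k_{ij}$ if $z_{ij}=1$, and take the zero of $g_i$ if there is no such edge. Use default values outside $L$. By monotonicity and (7), $x(z)$ is a tight point of (6).

**Lemma 8** The values of $x_i$ at the tight points of (6) form the set $V_i$. If $i\notin I$ is not pinned, there is a tight point at which $x_i$ can be varied alone over $D_i$ without losing feasibility.

**Proof:** For $i\in I$, equality in (7) requires $x_i\in V_i$, and the points $x(z)$ attain all these values.

For $i\notin I$ we argue outwards, with $j$ as in the definition. Say that a tight point *releases* $i$ if $\Phi_j$ stays true when its leaf $i$ is declared false. At such a point, give default values to the variables beyond $i$. By (P), $x_i$ can then be changed freely. If no tight point releases $i$, then $x_i=k_{ij}$ at all tight points. It remains to show that $i$ can be released exactly when it is not pinned.

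Let $j\in J$. By (4), whenever $\Phi_j$ is true and $\sum_{i'}a_{i'j}z_{i'j}=1$, all children of the root outside $T_j$ are true. So a pinned $i$ cannot be released. Suppose $i$ is not pinned. If it lies under a child of the root outside $T_j$, any $x(z)$ releases it. Otherwise it lies under a member $w$ of the root block $C$. Since $m<s$, we can choose $F\subseteq C$ in (4) avoiding $w$. Extend a corresponding member of $Z_j$ to $z\in Z$. At $x(z)$ the predicate is true regardless of $w$, so $i$ is released.

Let $j\notin J$. At any tight point we may give default values beyond $j$, making every leaf of $\Phi_j$ other than $i'$ true. By induction, leaf $i'$ is true at some tight point exactly when $k_{i'j}\in V_{i'}$. In that case (P) releases $i$. Otherwise, by monotonicity, $i$ can be released exactly when $\Phi_j$ survives the failure of the two leaves $i$ and $i'$. □

**Lemma 9** Inequality (6) defines a facet if and only if no pinned variable has a finite domain.

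**Proof:** A pinned variable with a finite domain is constant on the face, by Lemmas 1 and 8. It is absent from (6), so the face is not a facet.

Suppose there is no such variable, and consider an equation valid on the face. By Lemmas 1 and 8, it involves neither variables outside $I$ nor variables with $g_i=1$. It thus reads $\sum_{g_i\ne1}\mu_i'g_i(x_i)=\text{const}$. Substituting $x(z)$ shows that the linear form

$$\sum_{g_i\ne1}\mu_i'\sum_{j:\,ij\in L}g_i(k_{ij})z_{ij} \tag{9}$$

is constant on $Z$.

Every equation valid on $Z$ is a sum of equations valid on the local sets. To see this, cut $L$ at an edge with coordinate $\zeta$, keeping $\zeta$ on both sides. Split the equation as $\psi_1+\psi_2=\text{const}$, with each $\psi$ using one side. Vectors from the two sides can be combined whenever they agree in $\zeta$, and both values of $\zeta$ occur. Hence $\psi_1=p+p'\zeta$ on the first side, for some constants $p,p'$, and $\psi_2+p'\zeta$ is constant on the second. Induction proves the claim.

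Consequently (9) is identically equal to

$$\sum_{j\in J}\lambda_j'\sum_{i\in T_j}a_{ij}z_{ij}-\sum_{g_i=1}\mu_i'\sum_{j:\,ij\in L}z_{ij}$$

for suitable further numbers $\lambda_j'$ and $\mu_i'$. Comparing coefficients shows that $(\lambda',\mu')$ solves (5), and so is a multiple of $(\lambda,\mu)$. The equation is therefore a multiple of (6) taken with equality. □

Every end node of $L$ is a variable with nonconstant $g_i$. So the support of (6) determines $L$, and with it the $T_j$, while the signs of the coefficients determine the $g_i$. Together with Lemmas 7 and 9, this proves our last theorem.

**Theorem 3** Consider a system of nested *at_least* predicates as above, with $H$ a tree and $m<s$ at every root. Then $Q$ is described by the link inequalities (6). Its facets correspond one-to-one to the links that pin no variable with a finite domain. In particular, for the unbounded non-negative integer variables of [13], every link defines a facet. □

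The assumption that $H$ is a forest cannot simply be dropped.

**Proposition 1** For arbitrary $H$, deciding whether $S\ne\emptyset$ is NP-complete for two nested *at_least* predicates of depth two on 0-1 variables.

**Proof:** Membership in NP is clear. It is NP-complete to decide whether a bipartite graph contains $K_{m,m}$, given the graph and $m$ [5, problem GT24]. Introduce one variable for each nonadjacent pair consisting of a left and a right vertex, belonging to both vertices. Add two private variables for each vertex.

Let $\Phi_1$ require at least $m$ left vertices to have all their variables equal to 0. Let $\Phi_2$ require at least $m$ right vertices to have all their variables equal to 1. Two sets of vertices can meet these requirements together exactly when they contain no nonadjacent left-right pair. □

It follows, by the argument of Karp and Papadimitriou [7], that unless NP = co-NP these systems have no complete family of inequalities with polynomially checkable certificates, such as links provide. With such a family, Farkas' lemma would give short proofs that $S$ is empty.

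## 5. Conclusion

The representation (2) extends to nesting of any depth, to individual domains and to arbitrary counting conditions, provided each variable occurs once. For *at_least* gates on conditions $x_i=k$, it extends further to acyclic systems with shared variables. In both cases the coefficients are products along paths of a tree, and the facets are recognized by combinatorial rules. We have not treated shared variables under non-monotone gates, or systems with few cycles. These are natural next cases.

## Reference

[1] Balas, E. (2004), "Logical constraints as cardinality rules: tight representation", Journal of Combinatorial Optimization, 8, 115-128.

[2] Balas, E., A. Bockmayr, N. Pisaruk and L. Wolsey (2004), "On unions and dominants of polytopes", Mathematical Programming, 99, 223-239.

[3] Fiorini, S., T. Huynh and S. Weltge (2017), "Strengthening convex relaxations of 0/1-sets using Boolean formulas", arXiv:1711.01358.

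[4] Fulkerson, D.R. (1971), "Blocking and anti-blocking pairs of polyhedra", Mathematical Programming, 1, 168-194.

[5] Garey, M.R. and D.S. Johnson (1979), Computers and Intractability, W.H. Freeman, San Francisco.

[6] Grötschel, M. (2004), "Cardinality homogeneous set systems, cycles in matroids, and associated polytopes", in The Sharpest Cut, MPS-SIAM, 99-120.

[7] Karp, R.M. and C.H. Papadimitriou (1982), "On linear characterizations of combinatorial optimization problems", SIAM Journal on Computing, 11, 620-632.

[8] McKinnon, K.I.M. and H.P. Williams (1989), "Constructing integer programming models by the predicate calculus", Annals of Operations Research, 21, 227-246.

[9] Mourtos, I. (2016), "Cardinality constraints and systems of restricted representatives", Journal of Combinatorial Optimization, 31, 1061-1089.

[10] Rockafellar, R.T. (1970), Convex Analysis, Princeton University Press.

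[11] Wainwright, M.J. and M.I. Jordan (2008), "Graphical models, exponential families, and variational inference", Foundations and Trends in Machine Learning, 1, 1-305.

[12] Yan, H. and J.N. Hooker (1999), "Tight representation of logic constraints as cardinality rules", Mathematical Programming, 85, 363-377.

[13] Yan, H. and H.P. Williams (2007), "Convex hull representations of the *at_least* predicate of constraint satisfaction", Working Paper LSEOR 07.97, London School of Economics and Political Science.
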